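# Tight Bounds for Multi-Party Resource Sharing under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear program in which $K$ parties share $m$ resources and trust nobody with their data. Karaca, Aydın, Yıldırım and Birbil bound the dual gap of a locally private subgradient method for this problem, and leave open whether the allocations can be made feasible. We determine the cost of feasibility. First, we give a purely $\epsilon$-private algorithm in which each party solves one linear program and publishes one bit, and we bound its dual gap, utility loss and capacity overflow. Second, we prove a matching lower bound on the utility loss of feasible allocations. It holds under arbitrary interaction and under $(\epsilon,\delta)$-privacy, for $\epsilon\le1$ and $\delta\le1/K$. For example, suppose that every resource has $b\le K/2$ units, each party needs at most one unit of each, the optimal value is known within a factor of two, and the capacities must hold with probability $1-\beta$. Then the smallest achievable relative loss has order
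$$\min\Big\{1,\ \frac{\sqrt{Km\log(m/\beta)}}{\epsilon b}\Big\},$$
including the logarithm. We also determine the order for parties of arbitrary unequal sizes.

## 1 Introduction

Carriers that load the same vehicles, and manufacturers that use the same machines, gain from planning together. A joint plan depends on their margins, demands and technologies, which they may not want to show to each other or to a mediator. Local differential privacy (LDP) suits this situation, because each firm randomizes its own messages before releasing them.

Karaca et al. (2021) model such a collaboration as a linear program with shared capacities $c$, and solve its Lagrangian dual with noisy subgradients. Suppose that an optimal multiplier lies within a known distance $M$ of the starting point. Their main theorem states that $T$ iterations under $(\epsilon,\delta)$-LDP give
$$
\min_{t\le T}\mathbb E\,G(\lambda^{(t)})\le M\|c\|_2\sqrt{\frac{mK}{2\rho}+\frac{(K-1)^2}{T}},\qquad \rho\approx\frac{\epsilon^2}{4\log(1/\delta)},\tag{1}
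$$
where $G$ is the dual optimality gap. This is a guarantee about prices. The plans of the parties may still exceed the capacities, and the authors leave that issue for future research. We therefore ask: how much utility must the parties give up if they trust nobody and their plans have to fit?

### 1.1 Contributions

We let party $k$ claim at most a public share $\theta_k\in(0,1]$ of each resource. The analysis behind (1) takes $\theta_k=1$, while the accompanying experiments use smaller shares. For a failure probability $\beta$, define
$$
\ell=\log\frac{5m}{\beta},\qquad 
\Lambda=\max\Big\{\sum_k\theta_kr_k:\ r\in[0,1]^K,\ \sum_kr_k^2\le\frac{m\ell}{\epsilon^2}\Big\}.\tag{2}
$$

Theorem 1 treats general linear programs. With probability $1-\beta$, it bounds the dual gap, the utility loss and the overflow together. The algorithm has $\delta=0$, uses one bit from each party, and needs no bound on the optimal multiplier.

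Theorems 2 and 3 treat problems in which the parties may stay idle. They show that the optimal relative loss of a feasible allocation is $\min\{1,\Lambda\}$, up to absolute constants, for every vector of shares with $\sum_k\theta_k\ge2$. To our knowledge, no lower bound on the capacity was previously known for the local model beyond those that hold with a trusted aggregator.

The table specializes these results to equal shares $\theta_k=1/b$. Here $Z$ is the optimal value, and a loss of $\alpha K$ refers to utilities in $[0,1]$.

| Result | Local privacy | Capacity $b$ | Loss |
|---|---|---|---|
| Huang and Zhu (2018) | $(\epsilon,\delta)$ | $\tilde O(\sqrt{Km}/(\alpha\epsilon))$ suffices | $\alpha K$ |
| Huang and Zhu (2018) | pure | $\tilde O(m\sqrt K/(\alpha\epsilon))$ suffices | $\alpha K$ |
| Theorem 2 | pure | $O(\sqrt{Km\ell}/(\alpha\epsilon))$ suffices | $\alpha K$, or $\alpha Z$ if $Z$ is known within a constant factor |
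| Theorem 3 | $(\epsilon,\delta)$, any interaction | $\Omega(\sqrt{Km\ell}/(\alpha\epsilon))$ is needed if $b\le K/2$ | $\alpha Z$, for $\alpha$ below an absolute constant |

### 1.2 Review of Related Literature

Most work on private allocation uses joint differential privacy, which permits a trusted aggregator. Hsu et al. (2016) develop private dual decomposition in that model, and Chen and Chua (2024) analyze noisy dual mirror descent. For packing problems, Huang and Zhu (2018, 2019) show that a capacity of $\tilde O(\sqrt m/(\alpha\epsilon))$ suffices, and they give a nearly matching lower bound.

Besides Karaca et al. (2021), the closest work is the online algorithm of Huang and Zhu (2018) listed in the table. Huang and Zhu (2019) observe that it is locally private, and for that reason they doubt that the approach can avoid the factor $\sqrt K$. We prove that no local protocol avoids it. Yang et al. (2026) study online allocation under $(\epsilon,\delta)$-LDP. They obtain feasibility with high probability and sublinear regret for independent, identically distributed arrivals. Their impossibility result for this model concerns the worst-case competitive ratio and does not quantify the capacity.

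Our algorithm draws on several known ideas. Visiting the parties once in random order follows Agrawal and Devanur (2015) and Huang and Zhu (2018). The messages use randomized response (Warner, 1965), and Duchi et al. (2018) show that pure local privacy is compatible with a $\sqrt m$ dependence in mean estimation. We update the direction of the price vector by implicit exploration (Kocák et al., 2014; Neu, 2015), and we learn its magnitude separately, as in Cutkosky and Orabona (2018).

Our hard instances have high-value and low-value parties, as do those of Huang and Zhu (2018). The product structure of interactive transcripts is standard; see Duchi and Rogers (2019) for its use in LDP. Related information bounds appear in Ullman (2018) and Acharya et al. (2020), and counting disjoint error events is in the spirit of Feige et al. (1994). The additional difficulty here is that a party's final plan may depend on its data without any privacy restriction.

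## 2 Methodology

Party $k$ holds the dataset $\mathcal D_k=\{A_k,B_k,b_k,u_k\}$ and chooses a plan from
$$\mathcal X_k=\{(x,s):\ A_kx\le s,\ B_kx\le b_k,\ 0\le s\le\theta_kc\}.$$
The capacities $c>0$ and the shares are public. The joint problem is
$$
Z=\max\Big\{\sum_ku_k^\top x_k:\ (x_k,s_k)\in\mathcal X_k,\ \sum_ks_k\le c\Big\}.\tag{3}
$$
We assume that (3) has a finite optimum. We also assume $\sum_k\theta_k\ge1$, since otherwise the parties do not compete. We write $U=\sum_ku_k^\top x_k$ for the utility of a collection of plans, and call the plans *feasible* if $\sum_kA_kx_k\le c$.

### 2.1 Decomposition and Privacy Model

For prices $\lambda\ge0$, the subproblem of party $k$ and the dual gap are
$$
g_k(\lambda)=\max_{(x,s)\in\mathcal X_k}\{u_k^\top x-\lambda^\top s\},\qquad G(\lambda)=c^\top\lambda+\sum_kg_k(\lambda)-Z\ge0.\tag{4}
$$
Each maximum is finite, because an improving ray would leave $s$ fixed and make (3) unbounded. By strong duality, some $\lambda^*\ge0$ has $G(\lambda^*)=0$. We put $V=c^\top\lambda^*$, which is the value of the shared capacities at optimal prices.

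**Definition 1.** A *protocol* writes a bounded number of messages on a public board. At each step, the board determines the speaker, who draws a message from a distribution that depends on its own dataset and the board. Public random draws are also allowed. At the end, each party chooses a plan in $\mathcal X_k$, possibly at random, from its dataset and the board. Plans are not published. The protocol is *$(\epsilon,\delta)$-LDP* if the final board $O$ satisfies
$$\mathbb P_{\mathcal D}(O\in S)\le e^\epsilon\,\mathbb P_{\mathcal D'}(O\in S)+\delta$$
for all events $S$ and all inputs $\mathcal D,\mathcal D'$ that differ in one party's dataset.

This includes the algorithm of Karaca et al. (2021). It also covers parties with private random memory, since that memory can be redrawn from its conditional law given the party's dataset and the board.

### 2.2 Resource Allocation with One Bit per Party

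From now on we measure each resource in units of its capacity, so $c=\mathbf 1$ and $V=\|\lambda^*\|_1$. Set
$$
\kappa=\frac{e^\epsilon+1}{e^\epsilon-1},\quad w_k=\kappa\theta_k,\quad \sigma=\|w\|_2,\quad \Delta=\sigma\sqrt{m\ell},\quad \eta=\frac{\ell}{\Delta},\quad h=50\Delta,\quad d_k=\frac{\theta_k}{\sum_i\theta_i}.
$$
The algorithm writes the price vector as a magnitude $v_t$ times a probability vector $p_t$. Each party reports on one resource drawn from $p_t$, so expensive resources are examined more often.

**Algorithm 1.** The input is any initial magnitude $v_0>0$.

1. Publicly draw independent unit exponential times $\tau_1,\dots,\tau_K$. Let $k(t)$ be the party with the $t$-th smallest time $T_t$. Put $T_0=0$, $T_{K+1}=\infty$, $Q_0=0$, $v_1=v_0$ and $p_1=\mathbf 1/m$.
2. For $t=1,\dots,K$, with $k=k(t)$, do the following.
   - Party $k$ solves (4) at $\lambda_t=v_tp_t$, with a fixed tie-breaking rule, and keeps the solution $(x_k,s_k)$.
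   - An index $J_t\sim p_t$ is drawn publicly. Party $k$ publishes a bit $Y_t$ that equals one with probability $\frac12+\frac1\kappa\big(\frac12-\frac{s_{k,J_t}}{\theta_k}\big)$.
   - Everyone computes
$$
\hat s_t=\frac{\theta_k+w_k}2-w_kY_t,\qquad Q_t=Q_{t-1}+\hat s_t-d_k,\qquad v_{t+1}=v_0e^{Q_t/h},
$$
$$
\hat l_{t,j}=\frac{w_kY_t\,1\{J_t=j\}}{p_{t,j}+\eta w_k},\qquad p_{t+1,j}\propto p_{t,j}e^{-\eta\hat l_{t,j}}.
$$
3. With $\lambda_{K+1}=v_{K+1}p_{K+1}$, output
$$\bar\lambda=\sum_{t=1}^{K+1}(e^{-T_{t-1}}-e^{-T_t})\lambda_t,\qquad \omega=\max\{0,Q_K+5\Delta\}.$$

**Proposition 1.** *Algorithm 1 is $(\epsilon,0)$-LDP.*

Indeed, $\mathcal D_k$ enters the density of the board only through the conditional probability of party $k$'s bit. That probability always lies between $1/(1+e^\epsilon)$ and $e^\epsilon/(1+e^\epsilon)$.

### 2.3 Error Bounds

The next theorem controls the prices and the plans at the same time. The proofs of all three theorems are in Appendix A.

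**Theorem 1.** *Let $\epsilon>0$, $\beta\in(0,1)$ and $L=\log(4+4V/v_0)$. With probability at least $1-\beta$, Algorithm 1 satisfies*
$$
G(\bar\lambda)\le300\Delta(v_0+VL),\qquad Z-U\le200\Delta(v_0+VL),
$$
$$
\sum_ks_k\le(1+\omega)c,\qquad \omega\le100\Delta L.
$$

For $\epsilon\le1$ we have $\kappa\le2.2/\epsilon$, so $\Delta\le2.2\|\theta\|_2\sqrt{m\ell}/\epsilon$. To compare with (1), suppose that $\|\lambda^*\|_2\le M$ in the original units, and take $v_0=M\|c\|_2\ge V$. The dual gap is then
$$O\big(M\|c\|_2\,\|\theta\|_2\sqrt{m\log(5m/\beta)}/\epsilon\big).$$
Thus $\|\theta\|_2$ replaces $\sqrt K$, privacy is pure, and the logarithm now pays for the confidence level instead of $\delta$. A smaller $v_0$ replaces $M\|c\|_2$ by $v_0+VL$, which can be much smaller.

**Remark.** A dual bound alone says little when all $\theta_k=1$. Each $g_k$ is nonincreasing, so in the original units the fixed price vector $M\mathbf 1$ has $G(M\mathbf 1)\le M\sqrt m\|c\|_2$. This uses no communication and is at most the bound (1) whenever $K\ge2\rho$. We therefore measure optimality by the utility of feasible plans.

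### 2.4 Feasibility and Its Cost

Since $\omega$ is public, the parties can remove the overflow by scaling down their plans. This requires the following assumption, which holds for all packing problems.

**Assumption 1.** Every party can stay idle, that is, $b_k\ge0$ for all $k$.

The largest parties contribute the most noise, and it is cheaper to reserve capacity for them than to query them.

**Algorithm 2.** Let $H$ consist of the $\min\{K,\lfloor m\ell/\epsilon^2\rfloor\}$ parties with the largest shares.

1. The parties in $H$ solve (4) at $\lambda=0$.
2. The other parties run Algorithm 1 among themselves with the full capacity $c$. If their shares sum to less than one, they instead use $\lambda=0$, and $\omega=0$.
3. Every party divides its plan by $1+\omega+\sum_{k\in H}\theta_k$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\epsilon\le1$. Algorithm 2 is $(\epsilon,0)$-LDP and always has $U\ge0$. With probability at least $1-\beta$, its plans are feasible and*
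$$Z-U\le1201\,\Lambda\,\big(v_0+Z\log(4+4Z/v_0)\big).$$

To state the converse, fix $v_0$ and consider the instances that satisfy Assumption 1 and $v_0/2\le Z\le v_0$. Let $\alpha^*$ be the infimum of those $\alpha$ for which some $(\epsilon,\delta)$-LDP protocol achieves, on every such instance,
$$\mathbb P(\text{the plans are feasible})\ge1-\beta,\qquad \mathbb P\big(U\ge(1-\alpha)Z\big)\ge19/20.$$

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that, for all $K$ and $m$, all shares with $\sum_k\theta_k\ge2$, and all $0<\epsilon\le1$, $0\le\delta\le1/K$ and $0<\beta\le1/20$,*
$$C_1\min\{1,\Lambda\}\le\alpha^*\le C_2\min\{1,\Lambda\}.$$

## 3 Consequences

**Equal shares.** If $\theta_k=1/b$ and $K\ge2b$, then $\Lambda=\min\{K,\sqrt{Km\ell}/\epsilon\}/b$. This gives the rate in the abstract. For utilities in $[0,1]$, taking $v_0=K$ in Theorem 2 gives the additive guarantee in the table. It improves the pure-privacy requirement of Huang and Zhu (2018) by a factor of $\sqrt m$, ignoring logarithms.

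**Communication and trust.** In the range of Theorem 3, longer messages, repeated rounds and a positive $\delta$ improve on one bit per party by at most a constant factor. A trusted aggregator, in contrast, removes the factor $\sqrt K$ for packing problems.

**Certain feasibility.** A protocol whose plans are always feasible meets the requirement for every $\beta$. As $\beta\to0$, we have $\Lambda\to\sum_k\theta_k\ge2$. Such a protocol therefore loses a constant fraction of the optimum on some instance, however small the individual shares are. A constant loss is also unavoidable, for every $\beta\le1/20$, as soon as one party may claim the whole capacity.

## 4 Conclusion

We have determined the utility cost of feasible resource sharing under local privacy, up to absolute constants, in terms of the shares, the number of resources, the privacy level and the failure probability. This answers the feasibility question of Karaca et al. (2021) for parties that may stay idle.

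The matching bounds assume $\epsilon\le1$ and that the optimal value is known within a constant factor. If $v_0$ is only a lower bound on $Z$, Theorem 2 loses a further factor of order $\log(4+4Z/v_0)$, which we do not claim is optimal. The lower bound concerns utility and not the dual gap. We have not optimized the constants or tested the algorithm numerically. It takes up to $K$ sequential steps, and it would be useful to know how few rounds can achieve the same loss.

## Appendix A. Omitted Proofs

### A.1 Error Bound Proofs

Write $y_t=s_{k(t)}-d_{k(t)}\mathbf 1$. We use two standard maximal inequalities. By Ville's inequality, a nonnegative supermartingale starting at one ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. By the Azuma–Hoeffding inequality, a martingale starting at zero, whose increments have conditional ranges of deterministic lengths $a_t$, ever exceeds $\|a\|_2\sqrt\ell$ with probability at most $e^{-\ell}$.

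Part (a) of the first lemma is a weighted form of the analysis of Neu (2015).

**Lemma 1.** *Fix $\bar v>0$. With probability at least $1-(m+2)e^{-\ell}$, the following hold for all $n\le K$.*

*(a) $\sum_{t\le n}y_t\le(Q_n+5\Delta)\mathbf 1$.*

*(b) If $v_1,\dots,v_n\le\bar v$, then $\sum_{t\le n}\lambda_t^\top y_t\ge h(v_{n+1}-v_0)-2\bar v\Delta$.*

*Proof.* Condition on the order, and write $k=k(t)$. Let
$$l_{t,j}=\frac{\theta_k+w_k}{2}-s_{k,j},$$
which is the conditional mean of $w_kY_t$ given the past and $J_t=j$. Let $N_t=\eta w_k\hat l_{t,J_t}\in[0,w_k]$.

(a) For nonnegative losses, the exponential-weights inequality gives, for every $j$,
$$\sum_{t\le n}p_t^\top\hat l_t\le\sum_{t\le n}\hat l_{t,j}+\frac{\log m}\eta+\frac\eta2\sum_{t\le n}\sum_ip_{t,i}\hat l_{t,i}^2.$$
Here $p_t^\top\hat l_t=w_kY_t-N_t$ and $\eta\sum_ip_{t,i}\hat l_{t,i}^2\le N_t$. Hence
$$\sum_{t\le n}w_{k(t)}Y_t\le\sum_{t\le n}\hat l_{t,j}+\Delta+\frac32\sum_{t\le n}N_t.\tag{5}$$
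The conditional mean of $N_t$ is at most $\eta mw_k^2$. So, except with probability $e^{-\ell}$,
$$\sum_tN_t\le\eta m\sigma^2+\sigma\sqrt\ell\le2\Delta.$$
Next apply $e^{z/(1+z)}\le1+z$ with $z=\eta w_k/p_{t,j}$. It gives
$$\mathbb E[e^{\eta\hat l_{t,j}}\mid\text{past}]\le1+\eta l_{t,j}\le e^{\eta l_{t,j}}.$$
By Ville's inequality, $\sum_{t\le n}(\hat l_{t,j}-l_{t,j})\le\ell/\eta=\Delta$ for all $n$ and $j$, except with probability $me^{-\ell}$. Since $w_kY_t-l_{t,j}=s_{k,j}-\hat s_t$, substitution in (5) proves (a).

(b) Put $\chi_t=\hat s_t-d_k$, so that $|\chi_t|\le w_k\le h$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$v_t\chi_t\ge h(v_{t+1}-v_t)-v_tw_k^2/h.$$
Also, $\lambda_t^\top y_t=v_t\mathbb E[\chi_t\mid\text{past}]$. Except with probability $e^{-\ell}$, all partial sums of $\min\{v_t,\bar v\}(\chi_t-\mathbb E[\chi_t\mid\text{past}])$ are at most $\bar v\sigma\sqrt\ell\le\bar v\Delta$. Summing over $t\le n$ and using $\sigma^2/h\le\Delta$ proves (b). ∎

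The second lemma compares the party visited at each step with the whole group.

**Lemma 2.** *Let $\Omega=\{\lambda\ge0:\|\lambda\|_1\le\bar v\}$. Let $\phi_k:\Omega\to\mathbb R$ be fixed functions that vanish at a common point, with $\phi_k$ being $\theta_k$-Lipschitz for $\|\cdot\|_1$. Let $\lambda'_t\in\Omega$ be determined by the first $t-1$ steps of the algorithm. With probability at least $1-2e^{-\ell}$, for all $n\le K+1$,*
$$
\sum_{t\le n}(e^{-T_{t-1}}-e^{-T_t})\sum_k\phi_k(\lambda'_t)\le\sum_{t\le\min\{n,K\}}\phi_{k(t)}(\lambda'_t)+23\bar v\Delta.\tag{6}
$$

*Proof.* We have $|\phi_k|\le a_k:=2\bar v\theta_k$. Put $a=2\bar v\|\theta\|_2$ and $\zeta=\sqrt\ell/(2a)$. The values $a_k$ that exceed $a/\sqrt\ell$ sum to at most $a\sqrt\ell$. We replace the corresponding $\phi_k$ and $a_k$ by zero, which changes each side of (6) by at most $a\sqrt\ell$. Now $\zeta a_k\le1/2$ for all $k$, and $\sum_ka_k^2\le a^2$.

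Let $X_t=\phi_{k(t)}(\lambda_t')$ and $S_t=\sum_{i\ge t}\phi_{k(i)}(\lambda'_t)$, and define
$$W=\int_0^\infty\sup_{\lambda\in\Omega}\sum_k\big(e^{-r}-1\{\tau_k>r\}\big)\phi_k(\lambda)\,dr.$$
The integrand is nonnegative because the functions have a common zero. Choosing $\lambda=\lambda'_t$ on $[T_{t-1},T_t)$ shows that the left side of (6) is at most
$$\sum_{t\le\min\{n,K\}}(T_t-T_{t-1})S_t+W.$$

*The sum.* Given the first $t-1$ steps, $k(t)$ is uniform among the $N=K-t+1$ remaining parties. Independently, $T_t-T_{t-1}$ is exponential with rate $N$. Thus $(1-\zeta X_t)e^{\zeta(T_t-T_{t-1})S_t}$ has conditional mean
$$(1-\zeta S_t/N)(1-\zeta S_t/N)^{-1}=1.$$
Apply Ville's inequality to the product of these factors, and use $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. Except with probability $e^{-\ell}$, for all $n\le K$,
$$\sum_{t\le n}(T_t-T_{t-1})S_t\le\sum_{t\le n}X_t+\frac\ell\zeta+\zeta a^2=\sum_{t\le n}X_t+\frac52a\sqrt\ell.$$

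*The deviation of $W$.* The function $W$ is $a_k$-Lipschitz in $\tau_k$. The absolute difference of two independent unit exponentials $\tau,\tau'$ is again a unit exponential. By Jensen's inequality and symmetry, the $k$-th Doob increment of $W$ therefore has conditional moment generating function, at $\zeta$, at most
$$\mathbb E\cosh(\zeta a_k|\tau-\tau'|)=\frac1{1-\zeta^2a_k^2}\le e^{4\zeta^2a_k^2/3}.$$
Hence $\mathbb Ee^{\zeta(W-\mathbb EW)}\le e^{\ell/3}$, and $W\le\mathbb EW+\frac83a\sqrt\ell$ except with probability $e^{-\ell}$.

*The mean of $W$.* We use Theorem 3 of Maurer (2016). It states that if real functions $\psi_k$ and vector functions $\Psi_k$ on a countable set satisfy $|\psi_k(\lambda)-\psi_k(\lambda')|\le\|\Psi_k(\lambda)-\Psi_k(\lambda')\|_2$, then for independent uniform signs $\varsigma$,
$$\mathbb E\sup_\lambda\sum_k\varsigma_k\psi_k(\lambda)\le\sqrt2\,\mathbb E\sup_\lambda\sum_{k,j}\varsigma_{kj}\Psi_k(\lambda)_j.$$
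By continuity it applies on $\Omega$. Fix $r$ and let $I_k=1\{\tau_k>r\}$. Symmetrize, and then take $\psi_k=I_k\phi_k$ and $\Psi_k(\lambda)=\sqrt m\,\theta_kI_k\lambda$. The expected integrand of $W$ is at most
$$
2\sqrt{2m}\,\bar v\;\mathbb E\max\Big\{0,\max_j\sum_k\varsigma_{kj}\theta_kI_k\Big\}\le4\bar v\sqrt{m\log(m+1)}\,\|\theta\|_2\,e^{-r/2}.
$$
The last step uses the bound on the expected maximum of $m+1$ sub-Gaussian variables, followed by Jensen's inequality. So $\mathbb EW\le8\bar v\Delta$.

The total error is at most $(2+\frac52+\frac83)a\sqrt\ell+8\bar v\Delta\le23\bar v\Delta$. ∎

**Proof of Theorem 1.** Take $\bar v=4(v_0+VL)$. Since $L\ge1$, we have $\lambda^*\in\Omega$. Define
$$f_k(\lambda)=g_k(\lambda)+d_k\mathbf 1^\top\lambda,\qquad\phi_k(\lambda)=f_k(\lambda)-f_k(\lambda^*).$$
Each $f_k$ is a maximum of affine functions with slopes in $[-\theta_k,\theta_k]^m$, so it is $\theta_k$-Lipschitz for $\|\cdot\|_1$. Moreover, $\sum_kf_k(\lambda^*)=Z$ and $\sum_k\phi_k=G\ge0$.

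Apply Lemma 1, and apply Lemma 2 with $\lambda_t'=\min\{v_t,\bar v\}p_t$. Both conclusions hold except with probability $(m+4)e^{-\ell}\le\beta$, and we work on this event. For $k=k(t)$,
$$f_k(\lambda_t)=u_k^\top x_k-\lambda_t^\top y_t,\qquad f_k(\lambda^*)\ge u_k^\top x_k-\lambda^{*\top}y_t.\tag{7}$$

We first show by induction that $v_t\le\bar v$ for all $t\le K+1$. This holds for $t=1$. Suppose that it holds for $t\le n$, and write $v=v_{n+1}$. By (6), (7) and $G\ge0$,
$$\sum_{t\le n}(\lambda^*-\lambda_t)^\top y_t\ge\sum_{t\le n}\phi_{k(t)}(\lambda_t)\ge-23\bar v\Delta.$$
Lemma 1 then gives $h(v-v_0)\le V(Q_n+5\Delta)+25\bar v\Delta$. From $\log z\le z-1$ we also have
$$\frac{Q_n+5\Delta}h\le1+\log\frac v{v_0}\le L+\frac v{4(V+v_0)}.\tag{8}$$
Therefore $v\le v_0+VL+v/4+\bar v/2=3\bar v/4+v/4$, which means $v\le\bar v$. This completes the induction.

For $n=K$, (8) now yields $\omega\le2hL=100\Delta L$, and Lemma 1(a) yields $\sum_ks_k\le(1+\omega)\mathbf 1$. Next, use (7), then (6) with $n=K+1$, the convexity of $G$, and Lemma 1(b):
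$$U-Z=\sum_t\phi_{k(t)}(\lambda_t)+\sum_t\lambda_t^\top y_t\ge G(\bar\lambda)-25\bar v\Delta-hv_0\ge G(\bar\lambda)-h\bar v.$$
Since $G\ge0$ and $h\bar v=200\Delta(v_0+VL)$, the utility bound follows. Finally, summing the inequality in (7) gives $U-Z\le V\omega$. Hence $G(\bar\lambda)\le h\bar v+V\omega\le300\Delta(v_0+VL)$. ∎

**Proof of Theorem 2.** Privacy follows from Proposition 1. By Assumption 1, the convex set $\mathcal X_k$ contains the origin. Thus scaled plans remain in $\mathcal X_k$, each $g_k$ is nonnegative, and every solution of (4) has nonnegative utility.

We next derive a form of Holmstedt's (1970) estimate for $\Lambda$. Let $n_*=m\ell/\epsilon^2>1$. Taking $r$ to be the indicator of $H$ in (2) gives $\sum_{k\in H}\theta_k\le\Lambda$. If some parties lie outside $H$, let $N$ be the Euclidean norm of their shares and $\vartheta$ the largest of those shares. Then $\vartheta\le\Lambda/\lfloor n_*\rfloor\le2\Lambda/n_*$. Taking $r_k=\theta_k\min\{\sqrt{n_*}/N,1/\vartheta\}$ outside $H$, and zero on $H$, gives
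$$\Lambda\ge\min\{\sqrt{n_*}N,\ N^2/\vartheta\}.$$
In either case $\sqrt{n_*}N\le\sqrt2\Lambda$. So the run of Algorithm 1 has $\Delta\le4\Lambda$.

Let $Z'$ and $V'$ refer to the problem of the parties outside $H$. Since $g_k\ge0$ and the parties in $H$ can stay idle,
$$V'\le Z'\le Z\le Z'+\sum_{k\in H}g_k(0).$$
Put $L'=\log(4+4Z/v_0)$. On the event of Theorem 1, the unscaled plans have utility at least $Z-800\Lambda(v_0+ZL')$. They use at most $1+\omega+\sum_{k\in H}\theta_k\le1+401\Lambda L'$ of each resource. These statements hold trivially when Algorithm 1 is skipped. The scaled plans are therefore feasible, and their utility is at least $Z-401\Lambda L'Z-800\Lambda(v_0+ZL')$. ∎

### A.2 Lower Bound Proof

**Proof of Theorem 3.** The upper bound follows from Theorem 2. For the lower bound, rescale the utilities so that $v_0=2$, and order the shares so that $\theta_1\ge\theta_2\ge\cdots$.

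We use two small absolute constants. The first, $\gamma\le1/20$, is fixed in Step 5. The second, $\iota\le1/4$, is fixed in Steps 2 and 4. Constants in $O(\cdot)$ are absolute and depend on neither. Put
$$a=\frac\gamma4\min\{1,\Lambda\}.$$
Suppose that, on every instance with $1\le Z\le2$ satisfying Assumption 1, a protocol is feasible with probability at least $1-\beta$ and has $Z-U\le\iota^2a$ with probability at least $19/20$. Call a run *good* if both events occur, which has probability at least $9/10$. We derive a contradiction, which proves $\alpha^*\ge\iota^2a/2$.

All our instances have $A_k=I$ and two kinds of parties.

- A *filler* has constraints $0\le x_k\le\theta_k\mathbf 1$ and utility $\mathbf 1^\top x_k/m$. The shares of the fillers will sum to at least one.
- A *priority party* has a private vector $z_k\in\{0,1\}^m$, constraints $0\le x_k\le\theta_kz_k$, and utility $2\,\mathbf 1^\top x_k/m$.

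For resource $j$, let $F_j$ be the fillers' total use. Let $X_j$ be the priority parties' total use, and $N_j=\sum_k\theta_kz_{kj}$ their total demand. Then $Z=\frac1m\sum_j(1+\min\{1,N_j\})\in[1,2]$, and
$$Z-U=\frac1m\sum_j\Big[(1-F_j-X_j)+(\min\{1,N_j\}-X_j)\Big].\tag{9}$$
In a feasible run, both terms in each bracket are nonnegative.

The fillers' datasets are fixed. We may therefore append their plans to the board without affecting the privacy of the priority parties. Each $F_j$ is then a function of the board.

**Case 1: $\theta_1\ge\iota a$.** Make party 1 the only priority party, and let $\bar F=\frac1m\sum_jF_j$. A good run loses at most $\theta_1/4$. If $z_1=0$, it thus has $\bar F\ge1-\theta_1/4$. If $z_1=\mathbf 1$, then $Z=1+\theta_1$ and feasibility gives $U\le2-\bar F$, so a good run has $\bar F\le1-3\theta_1/4$. Privacy now requires $9/10\le e/10+\delta$. This is false, since $\delta\le1/K\le1/2$.

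**Case 2: $\theta_1<\iota a$.** Here $K\ge2/\theta_1$, so $\delta\le\iota$. Make the odd-numbered parties fillers and the even-numbered parties priority parties. The fillers hold at least half of the total share.

A maximizer $r$ in (2) may be taken nonincreasing. Then
$$\sum_{k\text{ even}}\theta_kr_k\ge(\Lambda-\theta_1)/2\ge\Lambda/4.$$
From now on, $k$ ranges over the priority parties. Scaling down $\gamma r$, we obtain numbers $p_k\in[0,\gamma]$ with
$$\sum_kp_k\theta_k=a,\qquad\sum_kp_k^2\le\gamma^2m\ell/\epsilon^2.\tag{10}$$

For $\xi\in\{0,1\}^m$, let $\nu^\xi$ be the product law on $\{0,1\}^m$ whose $j$-th coordinate has mean $1/100$ if $\xi_j=0$ and mean $1/2$ if $\xi_j=1$. Independently for each $k$, party $k$ is *active* with probability $p_k$, and then draws $z_k\sim\nu^\xi$. Otherwise it is in state $\varnothing$ and has no demand. We write $\mathbb P_\xi$ and $\mathbb E_\xi$ for the resulting experiment, and $P_\xi$ for the law of the board.

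*Step 1: The structure of the board.* Each party has finitely many states, so its message distributions have a common dominating measure at every step. Grouping the message densities by speaker shows that, given the states $S_k$, the board has density $\prod_kq_k(o,S_k)$ with respect to a fixed measure. We suppress the board $o$, and write
$$\bar q_k^\xi=(1-p_k)q_k(\varnothing)+p_k\mathbb E_{z\sim\nu^\xi}q_k(z).$$
Then $P_\xi$ has density $\prod_k\bar q_k^\xi$. These densities are positive on the same set of boards, and we restrict attention to that set.

Given the board, the states and plans of different parties are independent. So $X_j$ and $N_j-X_j$ are conditionally sums of independent variables in $[0,\theta_1]$. If such a sum has conditional mean $\mu>0$, its conditional variance is at most $\theta_1\mu$, and Chebyshev's inequality gives
$$\mathbb P_\xi(\text{sum}\le\mu/2\mid o)\le4\theta_1/\mu.\tag{11}$$

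Write $q_k(z)=q_k(\varnothing)+q_k'(z)+q_k''(z)$, where $q_k(\varnothing)+q_k'(z)$ is the projection of $q_k(z)$ onto the interval $[e^{-\epsilon}q_k(\varnothing),e^\epsilon q_k(\varnothing)]$. Then, for each fixed $z$,
$$|q'_k(z)|\le2\epsilon q_k(\varnothing),\qquad\mathbb E_\xi\big[|q''_k(z)|/\bar q_k^\xi\big]\le2\delta.\tag{12}$$
For the second inequality, average the privacy condition over the other parties' states. It then applies to the densities $q_k(z)\prod_{i\ne k}\bar q_i^\xi$ and $q_k(\varnothing)\prod_{i\ne k}\bar q_i^\xi$. Hence the positive and negative parts of $q_k''(z)\prod_{i\ne k}\bar q_i^\xi$ each integrate to at most $\delta$.

Call party $k$ *quiet* at $(\xi,o)$ if $\mathbb E_{\nu^\xi}|q''_k|\le10^{-5}q_k(\varnothing)$. If $k$ is not quiet, then $\bar q_k^\xi\le(10^5e+1)\mathbb E_{\nu^\xi}|q_k''|$. By (12), this has $P_\xi$-probability $O(\delta)$. Call $o$ *regular* for $\xi$ if $\sum_{k\text{ quiet}}p_k\theta_k\ge7a/8$. By Markov's inequality, the board is regular with $P_\xi$-probability $1-O(\iota)$.

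Now let $\xi'$ differ from $\xi$ in at most two coordinates, with $\xi'_j=1$. Then $\nu^{\xi'}\le2500\,\nu^\xi$. If $k$ is quiet at $(\xi,o)$, its posterior probability under $\xi'$ of demanding resource $j$ is therefore at least
$$\frac{p_k\big(\frac1{2e}-\frac1{40}\big)}{1-p_k+p_k\big(e+\frac1{40}\big)}\ge\frac{p_k}7.$$
Consequently,
$$\mathbb E_{\xi'}[N_j\mid o]\ge a/8\quad\text{whenever $o$ is regular for $\xi$.}\tag{13}$$

Define the expected unmet demand $R_j(\xi,o)=\mathbb E_\xi[N_j-X_j\mid o]$. Changing one coordinate of $\xi$ multiplies a party's prior probabilities by factors whose ratios are at most $100$. It thus increases each of that party's posterior probabilities by a factor of at most $100$. The law of a plan, given the state and the board, does not depend on $\xi$. Since each party's unmet demand is nonnegative,
$$R_j(\xi',o)\le10^4R_j(\xi,o).\tag{14}$$

*Step 2: Overbooking is rare.* Call resource $j$ *overbooked* at $(\xi,o)$ if
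$$F_j\ge1-a/32\quad\text{and}\quad\mathbb E_\xi[X_j\mid o]\ge a/16.$$
In that case, (11) shows that $F_j+X_j>1$ with conditional probability at least $1-64\iota$, which is at least $1/2$ for small $\iota$. Therefore, for every $\xi$,
$$P_\xi(\text{some resource is overbooked at }(\xi,o))\le2\beta.\tag{15}$$

*Step 3: Disjoint events.* An *edge* is a pair $(\xi,j)$ with $\xi_j=0$. Let $E(\xi,j)$ be the set of boards $o$ such that

1. $o$ is regular for $\xi$;
2. no resource is overbooked at $(\xi,o)$;
3. $F_j\ge1-a/32$ and $R_j(\xi,o)\le10^{-4}a/16$.

Let $o\in E(\xi,j)$. By (13) and (14), resource $j$ is overbooked at $(\xi',o)$ for every $\xi'$ with $\xi'_j=1$ that differs from $\xi$ in at most two coordinates.

Fix $\xi^+\in\{0,1\}^m$, and consider the sets $E(\xi^+-\mathbf e_j,j)$ for those $j$ with $\xi_j^+=1$. On each of them, some resource is overbooked under $\xi^+$. They are also pairwise disjoint. Indeed, on $E(\xi^+-\mathbf e_j,j)$, resource $j$ is overbooked under $\xi^+-\mathbf e_i$ for every other such index $i$, which violates condition 2 of $E(\xi^+-\mathbf e_i,i)$.

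By (15), the $P_{\xi^+}$-probabilities of these sets sum to at most $2\beta$. There are $2^m$ vectors $\xi^+$ and $m2^{m-1}$ edges, so
$$\operatorname*{avg}_{\text{edges}}P_{\xi+\mathbf e_j}(E(\xi,j))\le4\beta/m.\tag{16}$$

*Step 4: The same events are likely under $P_\xi$.* Draw a uniform edge $(\xi,j)$ and run the experiment $\mathbb P_\xi$. We exclude the following events.

- The run is not good, or condition 2 fails. This has probability at most $1/10+2\beta\le1/5$.
- The board is not regular. This has probability $O(\iota)$.
- $N_j>a/50$. Since $N_j$ has mean $a/100$ and variance at most $\theta_1a/100$, this has probability $O(\iota)$.
- The run is good, but the $j$-th bracket in (9) exceeds $\iota a$. A good run has at most $\iota m$ such brackets. A uniform edge is a uniform pair $(\xi,j)$ conditioned on an event of probability $1/2$, so this has probability at most $2\iota$.
- $R_j(\xi,o)>10^{-4}a/16$, but $N_j-X_j\le\iota a$. For $\iota\le10^{-4}/32$, this has probability $O(\iota)$ by (11).

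Outside these events, $X_j\le N_j\le a/50<1$. The bound on the bracket then gives $N_j-X_j\le\iota a$ and $F_j\ge1-a/50-\iota a\ge1-a/32$. Hence $o\in E(\xi,j)$. For a sufficiently small $\iota$, we conclude that
$$\operatorname*{avg}_{\text{edges}}P_\xi(E(\xi,j))\ge1/2.\tag{17}$$

Apply the data-processing inequality to the joint law of the edge and the board. By (16) and (17),
$$
\operatorname*{avg}_{\text{edges}}\mathrm{KL}(P_\xi\,\|\,P_{\xi+\mathbf e_j})\ge\frac12\log\frac m{4\beta}-\log2=\frac12\log\frac m{16\beta}\ge\frac\ell{50}.\tag{18}
$$
The last inequality uses $m/\beta\ge20$.

*Step 5: Privacy makes these divergences small.* Fix $\xi$, and let $j$ range over its zero coordinates. We have $\nu^{\xi+\mathbf e_j}(z)/\nu^\xi(z)=1+\psi(z_j)$, where $\psi(1)=49$ and $\psi(0)=-49/99$. Under $\nu^\xi$, the variables $\psi(z_j)$ are independent, bounded and centered. Moreover,
$$\frac{dP_{\xi+\mathbf e_j}}{dP_\xi}=\prod_k(1+\mu_{kj}),\qquad\mu_{kj}=\frac{p_k\,\mathbb E_{\nu^\xi}[\psi(z_j)q_k(z)]}{\bar q_k^\xi}.$$
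The quantity $\mu_{kj}$ is the posterior mean of $1\{k\text{ active}\}\psi(z_{kj})$. It therefore lies in $[-1/2,49]$ and has mean zero under $P_\xi$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(P_\xi\,\|\,P_{\xi+\mathbf e_j})\le\sum_k\mathbb E_\xi\mu_{kj}^2.$$

Split $\mu_{kj}=\mu_{kj}'+\mu_{kj}''$ by replacing $q_k(z)$ in the numerator with $q_k'(z)$ and $q_k''(z)$. The constant $q_k(\varnothing)$ contributes nothing, because $\psi(z_j)$ is centered. Bessel's inequality, (12) and $\bar q_k^\xi\ge q_k(\varnothing)/2$ give
$$\sum_j(\mu'_{kj})^2=O(p_k^2\epsilon^2)$$
for every board. In particular, $\mu'_{kj}$ is bounded by an absolute constant, and hence so is $\mu''_{kj}$. By (12),
$$\mathbb E_\xi(\mu''_{kj})^2=O(\mathbb E_\xi|\mu_{kj}''|)=O(p_k\delta).$$
Sum over $j$ and $k$, and average over the edges. Using (10) and $\delta\le1/K$, we obtain
$$
\operatorname*{avg}_{\text{edges}}\mathrm{KL}(P_\xi\,\|\,P_{\xi+\mathbf e_j})=O\Big(\frac{\epsilon^2}m\sum_kp_k^2+\delta\sum_kp_k\Big)=O(\gamma^2\ell+\gamma)=O(\gamma\ell).
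$$
For a sufficiently small absolute constant $\gamma$, this contradicts (18). ∎
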